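# A short consistency proof for manifold representations of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Müller (2012) estimate a point of an unknown functional manifold by averaging principal component fits of noisy curves in estimated low-dimensional coordinates. We give a short, self-contained proof of their main theorem, a rate of convergence for this estimate. The estimate is written as a single linear operator applied to a single averaged function, so that no individual eigenfunction, score or fitted curve has to be shown to converge. The argument uses one eigenvalue gap, needs weaker bandwidth conditions and improves three of the five terms of the rate. The rates for the manifold mean and the manifold modes of variation follow by a shift of coordinates.

## 1. Introduction

Samples of curves often vary in a few nonlinear ways, for example through the location and width of a peak. Dimension reduction methods such as ISOMAP [14] assign low-dimensional coordinates to such curves, but provide no map from the coordinates back to function space. Chen and Müller [2] constructed this map by local averaging and used it to estimate manifold means and modes of variation. Their main result, Theorem 1 of [2], gives its rate of convergence.

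The difficulty is that the curves are seen only through discrete noisy measurements. The averaged curves are principal component fits with a growing number $K$ of components, and the eigenfunctions, the scores and the averaging weights all depend on the same noise. The analysis in [2] passes through a convergence rate for individual fitted curves (Proposition 3 there), which requires each of the first $K$ eigenvalues to be separated from its neighbors. The proofs appear in a supplement that draws on [5, 7, 11]. We know of no later proof. Our comparisons refer to the published article, as we have not seen the supplement.

We avoid the analysis of individual fits. Substituting the eigenvalue equation into the scores shows that the estimate equals $\hat\mu+\hat Sy$, where $\hat S$ is the truncated inverse of the estimated covariance operator and $y$ is an average that involves neither eigenfunctions nor scores. An elementary kernel calculation and a Riemann sum bound describe $y$, and one deterministic inequality handles $\hat S$. The dependence between weights and noise is removed by dominating the weights with indicators that depend only on the true curves.

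The tools are classical. Evaluating eigenfunctions through their integral equation goes back to Nyström [12], and is used for uniform eigenfunction rates in [6, 8]. The operator $\hat S$ is the spectral cut-off of regularization theory [4, 5]. Our bound for spectral projections is a case of the Davis–Kahan theorem [3], which is used in a similar way for kernel principal components in [16]; we include its short proof. That errors in estimated covariates need not be amplified by the inverse bandwidth is known from [10]. Smoothing on unknown manifolds is studied in [1] and, for contaminated functional predictors, in [9]. The contribution here is the reduction that makes these few tools sufficient.

Section 2 introduces the model and Section 3 the estimates, together with the identity on which the proof rests. The results are stated in Section 4 and discussed in Section 5. Assumptions are listed in Appendix A, and all proofs are in Appendix B.

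## 2. Functional manifolds and their components

Let $X$ be a random function on a compact interval, taken to be $[0,1]$, with values in a manifold $\mathcal M\subset L^2$. The manifold has a representation map $\psi$ with inverse $\psi^{-1}:\mathbb R^d\to\mathcal M$, and $\psi(X)$ has density $f$. We write $\|\cdot\|$ for the Euclidean, $L^2$ or operator norm, according to the argument, and $C$ for constants that do not depend on $n$, $i$ or $K$.

Let $\mu$ and $G$ be the mean and covariance functions of $X$. We use the same letter for a kernel and its integral operator. The eigenvalues of $G$ are $\lambda_1\ge\lambda_2\ge\cdots\ge0$, with orthonormal eigenfunctions $\phi_k$. Let $P$ be the projection onto the span of $\phi_1,\dots,\phi_K$, and put $\delta_K=\lambda_K-\lambda_{K+1}$.

Fix $\theta\in\mathbb R^d$ with $f(\theta)>0$. The target is $x=\psi^{-1}(\theta)$, and its truncation error is

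$$
R_K(\theta)=\Big\{\sum_{k>K}\langle x-\mu,\phi_k\rangle^2\Big\}^{1/2}=\|(I-P)(x-\mu)\|. \tag{2.1}
$$

Since $f$ and $\psi^{-1}$ are continuous, $x$ lies in the support of $X$. Hence $x-\mu$ lies in the closed span of the $\phi_k$ with $\lambda_k>0$. This justifies the second equality in (2.1) and shows that $R_K(\theta)\to0$ as $K\to\infty$.

If $(\lambda_j^{\mathcal M},\mathbf e_j)$ are the eigenpairs of $\operatorname{Cov}\psi(X)$, the manifold modes of variation of [2] are

$$
X^{\mathcal M}_{j,\alpha}=\psi^{-1}(\theta_{j,\alpha}),\qquad \theta_{j,\alpha}=\mathrm E\psi(X)+\alpha(\lambda_j^{\mathcal M})^{1/2}\mathbf e_j,\qquad\alpha\in\mathbb R. \tag{2.2}
$$

The choice $\alpha=0$ gives the manifold mean.

## 3. Estimating the manifold

The data are $Y_{ij}=X_i(t_{ij})+\varepsilon_{ij}$ for $1\le i\le n$ and $1\le j\le n_i$. The $X_i$ are independent copies of $X$, and the errors are i.i.d. with mean $0$ and variance $\sigma^2$. Curves, errors and observation times are mutually independent. The times increase in $j$, and $\tau_{ij}=t_{ij}-t_{i,j-1}$.

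### 3.1. A linear representation of the fitted trajectories

Let $\hat\mu$ and $\hat G$ be the pooled local linear estimates of $\mu$ and $G$, described in Appendix A. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the leading eigenvalues of $\hat G$, with orthonormal eigenfunctions $\hat\phi_k$. The fitted trajectories, (3.2) and (3.3) of [2], are

$$
\hat X_i^K=\hat\mu+\sum_{k\le K}\hat\xi_{ik}\hat\phi_k,\qquad 
\hat\xi_{ik}=\sum_{j=2}^{n_i}\tau_{ij}\{Y_{ij}-\hat\mu(t_{ij})\}\hat\phi_k(t_{ij}). \tag{3.1}
$$

Suppose that $\hat\lambda_K>0$. For $k\le K$, the eigenvalue equation gives $\hat\phi_k(t)=\hat\lambda_k^{-1}\langle\hat G(\cdot,t),\hat\phi_k\rangle$ at every $t$. Inserting this in the score yields $\hat\xi_{ik}=\hat\lambda_k^{-1}\langle y_i,\hat\phi_k\rangle$, where

$$
y_i=\sum_{j=2}^{n_i}\tau_{ij}\{Y_{ij}-\hat\mu(t_{ij})\}\,\hat G(\cdot,t_{ij}). \tag{3.2}
$$

Therefore

$$
\hat X_i^K=\hat\mu+\hat Sy_i,\qquad\text{where}\quad \hat S=\sum_{k\le K}\hat\lambda_k^{-1}\langle\,\cdot\,,\hat\phi_k\rangle\hat\phi_k. \tag{3.3}
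$$

### 3.2. Estimating the inverse map

Let $Z_i=\psi(X_i)$, let $\hat Z_i=\hat\psi(X_i)$ be the estimated coordinates, and put $v_n=\max_i\|\hat Z_i-Z_i\|$. In [2] the $\hat Z_i$ come from a version of ISOMAP. Here they may be arbitrary random vectors. For a kernel $\kappa$ and a bandwidth $h$, the estimate (3.9) of [2] is

$$
\hat\psi^{-1}(\theta)=\sum_iw_i\hat X_i^K,\qquad 
w_i=\frac{\kappa\{(\hat Z_i-\theta)/h\}}{\sum_l\kappa\{(\hat Z_l-\theta)/h\}}. \tag{3.4}
$$

Put $y=\sum_iw_iy_i$ and $\bar X=\sum_iw_iX_i$. The weights sum to one, so (3.3) gives

$$
\hat\psi^{-1}(\theta)=\hat\mu+\hat Sy. \tag{3.5}
$$

The modes (2.2) are estimated by $\hat X^{\mathcal M}_{j,\alpha}=\hat\psi^{-1}(\hat\theta_{j,\alpha})$, where $\hat\theta_{j,\alpha}$ is formed from the sample mean and covariance matrix of the $\hat Z_i$.

## 4. Asymptotic properties

With $h_\mu$, $h_G$ and $h_V$ the bandwidths in (A1), let

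$$
r_n=\max\Big\{\frac1{\sqrt n\,h_G^2},\ \frac1{\sqrt n\,h_\mu},\ \frac1{\sqrt n\,h_V}\Big\},
$$

which tends to zero. We start from the standard uniform rates for the pooled smoothers. They are due to Yao, Müller and Wang [15]; see also [8, 11]. As [15] treats sparse designs, we reproduce the argument for the present setting at the end of Appendix B.

**Proposition 1.** *Under (A0)–(A2),*

$$
\Delta_n:=\|\hat\mu-\mu\|_\infty+\|\hat G-G\|_\infty=O_p(r_n). \tag{4.1}
$$

The next two propositions concern the averages $\bar X$ and $y$. Neither involves an eigenfunction. Let $I_i$ be the indicator of $\{\|Z_i-\theta\|\le2h\}$.

**Proposition 2.** *Assume (C1)–(C3), $f(\theta)>0$, and*

$$
h\to0,\qquad nh^d\to\infty,\qquad v_n=o_p(h). \tag{4.2}
$$

*Then, with probability tending to one,*

$$
0\le w_i\le \frac{CI_i}{nh^d}\qquad\text{for all } i. \tag{4.3}
$$

*Moreover, $\|\bar X-x\|=O_p\big(h^2+h/\sqrt{nh^d}+v_n\big)$.*

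**Proposition 3.** *Assume (4.1), (A3), (A5) and the conditions of Proposition 2. Then $\|y-\hat G(\bar X-\mu)\|=O_p(r_n)$.*

Thus $\bar X-\mu$ approximately solves the equation $\hat Gu=y$, and $\hat Sy$ is the regularized solution of that equation. Its error obeys a deterministic bound.

**Proposition 4.** *Let $D=\|\hat G-G\|$ and suppose that $\delta_K>2D$. Then $\hat\lambda_K>0$, and for all $y,u,u_0\in L^2$,*

$$
\|\hat Sy-u_0\|\le\|u-u_0\|+\|(I-P)u_0\|+\frac2{\delta_K}\big\{\|y-\hat Gu\|+D\|u_0\|\big\}. \tag{4.4}
$$

Let $D_n=\{\iint(\hat G-G)^2\}^{1/2}$, so that $D\le D_n\le\Delta_n$. We require of $K=K_n$ only that

$$
\Pr(\delta_K>2D_n)\to1. \tag{4.5}
$$

Proposition 3 of [2] places two restrictions on $K$, and either one implies (4.5). The first, written $K\le K_0$ there, says that $\delta_k>2D_n$ for all $k\le K$. The second is $K^{\alpha_2+1/2}r_n\to0$ with $\lambda_K>0$, which gives (4.5) by (A4) and (4.1). Some restriction is needed even to define the estimate, since the values $\hat\phi_k(t_{ij})$ in (3.1) are not determined when $\hat\lambda_k=0$.

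**Theorem 1.** *Assume (A0)–(A5), (C1)–(C3), $f(\theta)>0$, (4.2) and (4.5). Then*

$$
\|\hat\psi^{-1}(\theta)-\psi^{-1}(\theta)\|=O_p\Big(h^2+\frac h{\sqrt{nh^d}}+v_n+R_K(\theta)+K^{\alpha_2}r_n\Big). \tag{4.6}
$$

*In particular, $\hat\psi^{-1}(\theta)$ is consistent if $K\to\infty$ and $K^{\alpha_2}r_n\to0$. Condition (A0) may be replaced by any condition that yields (4.1).*

Theorem 1 of [2] assumes $h\to0$, $n^{-1}h^{-2(d+1)}\to0$ and $h^{-(d+1)}\mathrm Ev_n\to0$. These imply (4.2), the last by Markov's inequality. Its conclusion is the bound

$$
O_p\Big(h^2+\frac1{\sqrt{nh^d}}+\frac{v_n}h+R_K(\theta)+K^{\alpha_2+1/2}r_n\Big),
$$

which follows from (4.6) term by term.

**Corollary 1.** *Assume the conditions of Theorem 1 at $\theta=\theta_{j,\alpha}$, together with (B2) and $nh^2\to\infty$. If $\alpha\neq0$, assume also that $\lambda_j^{\mathcal M}$ is simple and that the estimate of $\mathbf e_j$ has nonnegative inner product with $\mathbf e_j$. Then $\|\hat X^{\mathcal M}_{j,\alpha}-X^{\mathcal M}_{j,\alpha}\|$ satisfies the bound (4.6), with $v_n+n^{-1/2}$ in place of $v_n$.*

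## 5. Discussion

The proof needs no expansion of the estimated eigenfunctions, no bound on their size or smoothness, and no summation of errors over components. The truncation level enters only through (4.4). For this reason only the gap $\delta_K$ matters and no factor $K^{1/2}$ arises. For the same reason $K$ may be chosen from the data, subject to (4.5). The eigenvalue decay in (A4) is not used.

Apart from the restriction on $K$, the statement in [2] leaves three points to context, which we have made explicit.

First, the scores are the Riemann sums (3.1), to which the dense design condition (A3) pertains. We make no claim about the conditional expectation scores that [2] offers as an alternative and for sparse designs.

Second, the assumptions listed in [2] omit the customary regularity conditions for pooled smoothers. For instance, they do not prevent one subject from supplying almost all the observations. We spell out such conditions as (A0), and use them only for Proposition 1.

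Third, the bounds on the trajectories in (A5) are postulated in [2] for any curve on $\mathcal M$, and we read them as uniform over the curves. Less is needed. With $B_i=1+\|X_i\|_\infty+\|X_i'\|_\infty$, the proof uses only $\sum_iw_iB_i=O_p(1)$. By (4.3), this holds whenever $\mathrm E(B_1\mid I_1=1)$ stays bounded as $h\to0$.

As in [2], the accuracy $v_n$ of the estimated coordinates is taken as given.

## Appendix A: Assumptions

Both smoothers have the following form. For the mean, $p=1$, $b=h_\mu$ and $\kappa_0=\kappa_\mu$; the sites $T_a$ are the $t_{ij}$ and the responses $W_a$ are the $Y_{ij}$. For the covariance, $p=2$, $b=h_G$ and $\kappa_0=\kappa_G$; the sites are the pairs $(t_{ij},t_{il})$ with $j\ne l$, and the responses are $\{Y_{ij}-\hat\mu(t_{ij})\}\{Y_{il}-\hat\mu(t_{il})\}$.

Let $M$ be the number of sites, of which $M_i$ belong to subject $i$. With $u_a=(T_a-t)/b$ and $q(u)=(1,u^T)^T$, the local linear estimate $\mathcal L[W](t)$ is the first coordinate of

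$$
\Gamma(t)^{-1}\frac1{Mb^p}\sum_a\kappa_0(u_a)q(u_a)W_a,\qquad\text{where}\quad
\Gamma(t)=\frac1{Mb^p}\sum_a\kappa_0(u_a)q(u_a)q(u_a)^T.
$$

**(A0)** The functions $\mu$ and $G$ have bounded second derivatives, and $\sup_t\mathrm EX(t)^4<\infty$. The kernels $\kappa_\mu,\kappa_G$ are continuous, nonnegative and compactly supported, with integrable Fourier transforms, and $\kappa_G(s,t)=\kappa_G(t,s)$. For both smoothers the design is balanced and nondegenerate:

$$
\sum_i(M_i/M)^2=O_p(1/n),\qquad \sup_t\{\|\Gamma(t)\|+\|\Gamma(t)^{-1}\|\}=O_p(1).
$$

The remaining conditions carry the labels they have in [2].

**(A1)** The bandwidths $h_\mu,h_G,h_V$ tend to zero. The sequences $nh_\mu^4$, $nh_G^6$, $nh_V^4$ tend to infinity, and $nh_\mu^6$, $nh_G^8$, $nh_V^6$ are bounded. (The bandwidth $h_V$ serves to estimate $\sigma^2$ and enters here only through $r_n$.)

**(A2)** The kernels $\kappa_\mu$ and $\kappa_G$ are absolutely integrable.

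**(A3)** The largest gap $\tau^*$ between successive observation times of a subject, including the gaps at the ends of $[0,1]$, is $O_p(r_n^2)$.

**(A4)** There are constants $C_1,C_2,\alpha_2>0$ and $\alpha_1>1$ such that $\lambda_k<C_1k^{-\alpha_1}$ for all $k$, and $\delta_k>C_2k^{-\alpha_2}$ whenever $\lambda_k>0$.

**(A5)** The curves on $\mathcal M$ are differentiable, and $\|X\|_\infty$ and $\|X'\|_\infty$ are $O_p(1)$ uniformly over the curves. The function $G$ is twice differentiable, and $G$ and $\partial^2G/\partial s\,\partial t$ are bounded.

**(B2)** The vector $\psi(X)$ has finite fourth moments and a positive definite covariance matrix.

**(C1)** The density $f$ is twice differentiable, with continuous partial derivatives and bounded Hessian.

**(C2)** The kernel $\kappa$ is a Lipschitz probability density supported in the unit ball, with $\kappa(u)=\kappa(-u)$.

**(C3)** The map $\psi^{-1}:\mathbb R^d\to L^2$ is twice Fréchet differentiable, with continuous and bounded second derivative.

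Condition (B1) of [2], that $\mathrm Ev_n\to0$, is not needed beyond (4.2).

Note that (A5) by itself makes $G$ and $\mu$ Lipschitz. For $G$, the first partial derivatives are continuous. For $\mu$, both the median and the standard deviation of $X(s)-X(t)$ are $O(|s-t|)$, and a mean lies within one standard deviation of a median.

## Appendix B: Proofs

**Proof of Proposition 2.** Put $k_i=\kappa\{(Z_i-\theta)/h\}$ and $\hat k_i=\kappa\{(\hat Z_i-\theta)/h\}$. We work on the event $\{v_n\le h\}$, whose probability tends to one. On this event $k_i=\hat k_i=0$ unless $I_i=1$, so (C2) gives

$$
0\le\hat k_i\le CI_i,\qquad|\hat k_i-k_i|\le C(v_n/h)I_i. \tag{B.1}
$$

Since $\mathrm EI_i\le Ch^d$, we have $\sum_iI_i=O_p(nh^d)$. The average $(nh^d)^{-1}\sum_ik_i$ has mean $f(\theta)+o(1)$ and variance $O\{1/(nh^d)\}$. By (B.1) and $v_n=o_p(h)$, it follows that

$$
(nh^d)^{-1}\sum_i\hat k_i\to f(\theta)>0\quad\text{in probability}. \tag{B.2}
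$$

Together, (B.1) and (B.2) prove (4.3).

Next, $\bar X-x=\sum_i\hat k_i(X_i-x)/\sum_i\hat k_i$. By (C3), $\|X_i-x\|\le Ch$ when $I_i=1$. Replacing $\hat k_i$ by $k_i$ therefore changes the numerator by at most $Cv_n\sum_iI_i=O_p(nh^dv_n)$.

The terms $k_i(X_i-x)$ are i.i.d. in $L^2$, with $\mathrm E\|k_i(X_i-x)\|^2=O(h^{d+2})$. If $A$ is the derivative of $\psi^{-1}$ at $\theta$, their mean is

$$
h^d\int\kappa(u)\{hAu+O(h^2)\}\{f(\theta)+O(h)\}\,du=O(h^{d+2}),
$$

because $\int u\kappa(u)\,du=0$. Variances of independent elements of $L^2$ add, so the sum of these terms has norm $O_p(nh^{d+2}+h\sqrt{nh^d})$. Dividing by $\sum_i\hat k_i$ and using (B.2) completes the proof. $\square$

**Proof of Proposition 3.** We work on the event where $\Delta_n\le1$ and (4.3) holds. Put

$$
B_i=1+\|X_i\|_\infty+\|X_i'\|_\infty,\qquad a_i=\sum_j\tau_{ij}|\varepsilon_{ij}|,\qquad \eta_i=\sum_j\tau_{ij}\varepsilon_{ij}G(\cdot,t_{ij}).
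$$

Since $\sum_j\tau_{ij}\le1$, replacing $\hat\mu$ and $\hat G$ by $\mu$ and $G$ changes $y_i-\hat G(X_i-\mu)$ by at most $C\Delta_n(B_i+a_i)$ in the supremum norm. After this replacement, its value at $s$ is

$$
\eta_i(s)+\Big\{\sum_j\tau_{ij}g_s(t_{ij})-\int_0^1g_s(t)\,dt\Big\},\qquad g_s(t)=G(s,t)\{X_i(t)-\mu(t)\}.
$$

The supremum norm and the Lipschitz constant of $g_s$ are at most $CB_i$, so the Riemann sum error in braces is at most $CB_i\tau^*$. Set $\zeta_i=a_i+\|\eta_i\|/\sqrt{\tau^*}$. As $\tau^*\le1$, averaging over $i$ gives

$$
\|y-\hat G(\bar X-\mu)\|\le C\big(\Delta_n+\sqrt{\tau^*}\big)\sum_iw_i(B_i+\zeta_i).
$$

Here $\Delta_n+\sqrt{\tau^*}=O_p(r_n)$ by (4.1) and (A3), and $\sum_iw_iB_i=O_p(1)$ by (A5).

It remains to bound $\sum_iw_i\zeta_i$. Given the curves and the times, $\mathrm Ea_i\le\sigma$ and $\mathrm E\|\eta_i\|^2\le C\sum_j\tau_{ij}^2\le C\tau^*$. Since $I_i$ is a function of $X_i$, this yields $\mathrm E(I_i\zeta_i)\le Ch^d$. By (4.3) and Markov's inequality,

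$$
\sum_iw_i\zeta_i\le\frac C{nh^d}\sum_iI_i\zeta_i=O_p(1).\qquad\square
$$

**Proof of Proposition 4.** Let $\hat P$ be the projection onto the span of $\hat\phi_1,\dots,\hat\phi_K$, and let $Q=I-\hat P$. The min–max principle gives $\hat\lambda_K\ge\lambda_K-D>\delta_K/2$ and $\hat\lambda_{K+1}\le\lambda_{K+1}+D$. Also, $\hat G$ has no eigenvalue below $-D$, because $G$ is nonnegative definite. Hence

$$
\|\hat S\|\le2/\delta_K,\qquad\|Q\hat G\|\le\lambda_{K+1}+D.
$$

Let $S=\sum_{k\le K}\lambda_k^{-1}\langle\cdot,\phi_k\rangle\phi_k$. Using $P=GS$, $S=PS$ and $Q\hat G=Q\hat GQ$, we obtain

$$
QP=(Q\hat G)(QP)S+Q(G-\hat G)S.
$$

As $\|S\|=1/\lambda_K$, taking norms gives $\lambda_K\|QP\|\le(\lambda_{K+1}+D)\|QP\|+D$. Thus $\|QP\|\le D/(\delta_K-D)\le2D/\delta_K$.

Finally, $\hat S\hat G=\hat P$, so

$$
\hat Sy-u_0=\hat P(u-u_0)-Q(I-P)u_0+\hat S(y-\hat Gu)-QPu_0.
$$

The four terms on the right are bounded by the four terms of (4.4). $\square$

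**Proof of Theorem 1.** By (4.5), we may work on the event $\{\delta_K>2D_n\}$. There $\hat\lambda_K>0$, so (3.5) holds. Apply (4.4) with $u=\bar X-\mu$ and $u_0=x-\mu$ to get

$$
\|\hat\psi^{-1}(\theta)-x\|\le\Delta_n+\|\bar X-x\|+R_K(\theta)+\frac2{\delta_K}\big\{\|y-\hat G(\bar X-\mu)\|+\Delta_n\|x-\mu\|\big\}.
$$

On the same event $\lambda_K>0$, so $\delta_K^{-1}\le K^{\alpha_2}/C_2$ by (A4). Propositions 1–3 now give (4.6). Consistency follows because $R_K(\theta)\to0$. $\square$

**Proof of Corollary 1.** The sample mean and covariance matrix of the $\hat Z_i$ differ from those of the $Z_i$ by $O_p(v_n)$. By (B2), the latter differ from their population values by $O_p(n^{-1/2})$. A simple eigenvalue and its suitably signed unit eigenvector are locally smooth functions of a symmetric matrix, and $\lambda_j^{\mathcal M}>0$. Hence

$$
\|\hat\theta_{j,\alpha}-\theta_{j,\alpha}\|=O_p(v_n+n^{-1/2})=o_p(h).
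$$

Evaluating (3.4) at $\hat\theta_{j,\alpha}$ is the same as evaluating it at $\theta_{j,\alpha}$ with the coordinates $\hat Z_i-\hat\theta_{j,\alpha}+\theta_{j,\alpha}$. Theorem 1 allows arbitrary random coordinates, so it applies to these. $\square$

**Proof of Proposition 1** (following [15]). Expectations in this proof are conditional on the observation times. Let $V_a$ be centered variables with uniformly bounded variances, independent across subjects.

Each component $k$ of $\kappa_0q$ is the product of $\kappa_0$ and a smooth compactly supported function. It can therefore be written as $k(u)=\int e^{\mathrm i\omega\cdot u}\tilde k(\omega)\,d\omega$ with $\tilde k$ integrable. Consequently,

$$
\mathrm E\sup_t\Big|\frac1{Mb^p}\sum_ak(u_a)V_a\Big|
\le\frac1{b^p}\int|\tilde k(\omega)|\;\mathrm E\Big|\frac1M\sum_ae^{\mathrm i\omega\cdot T_a/b}V_a\Big|\,d\omega
\le\frac C{b^p}\Big\{\sum_i\frac{M_i^2}{M^2}\Big\}^{1/2}. \tag{B.3}
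$$

By (A0), $\|\mathcal L[V]\|_\infty=O_p(n^{-1/2}b^{-p})$. Condition (A0) also gives, for arbitrary responses and uniformly in $t$,

$$
|\mathcal L[W](t)|\le O_p(1)\,\frac1{Mb^p}\sum_a\kappa_0(u_a)|W_a|,\qquad \frac1{Mb^p}\sum_a\kappa_0(u_a)=O_p(1). \tag{B.4}
$$

The smoother reproduces affine functions. By Taylor's formula and (B.4), it reproduces a function with bounded second derivatives up to a uniform error $O_p(b^2)$. By (A1), $b^2=O(n^{-1/2}b^{-p})$ for both smoothers.

Put $U_{ij}=Y_{ij}-\mu(t_{ij})$. Taking $V_a=U_{ij}$ gives $\|\hat\mu-\mu\|_\infty=O_p(r_n)$. For $j\ne l$, the product $U_{ij}U_{il}$ has mean $G(t_{ij},t_{il})$ and bounded variance. The smooth of these products is therefore uniformly within $O_p(r_n)$ of $G$.

The responses that define $\hat G$ differ from these products by at most

$$
\|\hat\mu-\mu\|_\infty(|U_{ij}|+|U_{il}|)+\|\hat\mu-\mu\|_\infty^2.
$$

The variables $|U_{ij}|+|U_{il}|$ have bounded means and variances. Applying (B.3) to their centered versions shows that their kernel average in (B.4) is $O_p(1)$, uniformly in $t$. The difference in the responses thus changes the smooth by $O_p(r_n)$, which proves (4.1). $\square$
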